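# From nonlinear to scalar invariance: Nonparametric identification of score-driven factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that score-driven factor models can be identified without specifying the observation density. Suppose that the density, the number of factors, the drift and the scaling matrix are all unknown. If the score has a full-dimensional range, then under regularity conditions the law of the data determines the factors up to an affine map. If, in addition, the score is scaled by a fractional power of a Fisher information that varies sufficiently, and its coefficient matrix is diagonal with distinct entries, only one scale constant remains free, apart from the origin, labels and signs of the factors. The scaling exponent is identified as well. For square-root scaling we obtain the exact identified set. The results cover continuous, mixed and count panels. They can fail for a single binary series, but extend to a class of binary panels. Finally, over a nonparametric class of smooth densities, maximum likelihood recovers the factors and their dynamic parameters at the rate $T^{-1/2+\delta}$ for every $\delta>0$.

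**Keywords:** Nonparametric identification, Nonlinear factor models, Score-driven models.

## 1 Introduction

Latent factors are useful in economics to the extent that different researchers, given the same data, would recover the same factors. In a linear model the obstacle is the choice of a rotation. In a nonlinear model with an unknown link between factors and data, the obstacle is infinite-dimensional, since any smooth invertible change of the factors can be absorbed by the link (Hyvärinen and Pajunen, 1999).

This paper studies the problem for the score-driven models of Creal et al. (2013) and Harvey (2013), which were applied to factor analysis by Creal et al. (2014). Our starting point is Buccheri, Corsi and Dzuverovic (2024), henceforth BCD. They observe that scaling the score by a fractional power of the Fisher information is not compatible with linear changes of the factors, and argue that this leaves only a scalar undetermined. Their comparison holds the parametric density fixed and allows only linear changes. It leaves open the question that matters most for interpretation: do the factors belong to the process, or to the density and link that the researcher happened to choose?

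Our main contribution is to show that they belong to the process. We compare two models with unrelated observation densities, possibly different numbers of factors, and arbitrary drifts and scaling matrices. Under a support condition on the score, equality of their laws forces the two sets of factors to be affinely related. Fractional scaling, together with variation in the Fisher information and a diagonal score coefficient, then reduces the linear part of this relation to a scalar times a signed permutation. For square-root scaling we give a necessary and sufficient condition for this conclusion.

A second contribution is to show that the identification is statistically strong. We prove a stability inequality with exponent arbitrarily close to one, and deduce that nonparametric maximum likelihood recovers the factors and the dynamic parameters at nearly the parametric rate. A third contribution concerns binary data, for which the support condition fails. There we give both a counterexample and a positive result.

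Earlier identification results for these models are parametric. Artemova (2025) selects a rotation by constraining the loadings. Barigozzi and D'Innocenzo (2026) treat large linear panels and work with a set identified up to linear maps. Douc et al. (2021) characterize identifiability in parametric observation-driven models. Blasques et al. (2016) and Zhao et al. (2026) estimate an unknown innovation density, but for a scalar volatility that enters in a known way.

Outside this literature, nonlinear factors have been identified through auxiliary variables (Khemakhem et al., 2020), known transition mechanisms (Ahuja et al., 2022), or two diffusion regimes observed through a noiseless map (Wang et al., 2026). We need no auxiliary variable, regime or noise law, and the factors need not be independent. Two of our steps have relatives elsewhere. Patching local affine coordinates is the idea behind tangent space alignment (Zhang and Zha, 2004), and using a varying matrix to remove rotations recalls identification through heteroskedasticity (Sentana and Fiorentini, 2001).

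Section 2 sets up the problem and Section 3 gives the main identification results. Section 4 treats particular data types, Section 5 studies estimation, and Section 6 concludes. All proofs are in the Appendix.

## 2 Parametric *versus* nonparametric identification

Let $y_t$ take values in a standard Borel space $\mathcal Y$ with a $\sigma$-finite measure $\nu$, and let $\mathcal F_t$ be generated by the observations up to time $t$. Let $p(y|f)>0$ be a family of densities indexed by $f$ in an open convex set $\mathcal U\subseteq\mathbb R^r$. Its score and information are

$$\nabla(f,y)=\frac{\partial\log p(y|f)}{\partial f},\qquad \mathcal I(f)=\int\nabla\nabla'\,p\,d\nu .$$

We consider the model

$$y_t\mid\mathcal F_{t-1}\sim p(\cdot|f_t),\qquad f_{t+1}=G(f_t,y_t),\qquad G(f,y)=b(f)+K(f)\nabla(f,y),\tag{2.1}$$

where $b$ and $K$ are continuous, $K(f)$ is non-singular, and $f_t\in\mathcal U$ almost surely. The usual specification is

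$$b(f)=c+Bf,\qquad K(f)=A\,\mathcal I(f)^{-\beta},\qquad\beta\in[0,1].\tag{2.2}$$

Either $t\ge1$ and $f_1$ is a constant, or $t\in\mathbb Z$ and $f_t$ is $\mathcal F_{t-1}$-measurable. We write $\nabla_t=\nabla(f_t,y_t)$. The *factor support* $\mathcal S$ is the smallest relatively closed subset of $\mathcal U$ that almost surely contains every $f_t$.

The objects of a second model carry a bar. Two models are *equivalent* if they give the same law to the process $(y_t)$. Since factors are functions of past observations, $f_t$ and $\bar f_t$ can then be defined on the same process. Nothing is assumed to relate $\bar p$ to $p$, or $\bar r$ to $r$.

To see what is at stake, let $\phi$ be a diffeomorphism and set $\bar f_t=\phi(f_t)$ and $\bar p(y|\phi(f))=p(y|f)$. The chain rule gives $\nabla_t=D\phi(f_t)'\bar\nabla_t$, so

$$\bar f_{t+1}=\phi\big(b(f_t)+K(f_t)D\phi(f_t)'\,\bar\nabla_t\big).$$

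To first order in the score this is again of the form (2.1), whatever $\phi$ is. The usual local interpretation of score-driven updates therefore cannot distinguish between links. Identification must come from the fact that (2.1) is *exactly* affine in the score.

## 3 Scalar identification

Write $\rho(f)=\sqrt{p(\cdot|f)}\in L^2(\nu)$.

**Assumption 1.** Each $p(y|\cdot)$ is continuously differentiable, and $\rho$ is continuously Fréchet differentiable with derivative $\frac12\rho\nabla'$. The matrix $\mathcal I(f)$ is positive definite, and $\rho$ is a homeomorphism onto its image.

**Assumption 2.** For every $f$, the law of $\nabla(f,y)$ under $p(\cdot|f)$ gives probability one to the interior of its support in $\mathbb R^r$.

Assumption 1 says that $p$ is a regular family in which different factor values give different distributions. Assumption 2 says that the data can move the factors in all $r$ dimensions. It is natural when there are at least as many continuous series as factors, and it also holds for some count panels.

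**Theorem 3.1.** *Let two equivalent models satisfy Assumptions 1 and 2. Then $\bar r=r$ and $\bar f_t=\phi(f_t)$, where $\phi=\bar\rho^{-1}\circ\rho$. For $t\ge3$, almost surely $\phi$ is affine near $f_t$. Suppose also that one of the following holds:*

*(i) $\mathcal U=\bar{\mathcal U}=\mathbb R^r$, and $p(y|\cdot)$, $\bar p(y|\cdot)$ are real-analytic for every $y$;*

*(ii) $(f_t)$ is stationary and $\mathcal S$ is connected.*

*Then there are a constant non-singular matrix $R$ and a constant vector $d$ such that, almost surely for all $t$,*

$$f_t=d+R\bar f_t,\qquad \bar\nabla_t=R'\nabla_t,\qquad b(f_t)=d+R\,\bar b(\bar f_t),\qquad K(f_t)=R\,\bar K(\bar f_t)R'.\tag{3.1}$$

Case (i) needs neither stationarity nor a stable filter, and case (ii) needs only one derivative. Since $p(\cdot|f_t)=\bar p(\cdot|\bar f_t)$, the theorem also identifies the observation density along the factor path. In particular, the link function is determined by the data.

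We next remove the matrix $R$. Call a set of symmetric matrices *indecomposable* if the only matrices $H$ that make $HS$ symmetric for every member $S$ are the multiples of the identity. This is a rank condition on a linear system. If the set contains a positive definite matrix, it says that no congruence $S\mapsto CSC'$ gives all members a common block diagonal form; see Fang et al. (2025) and Appendix A.2.

**Assumption 3.** The set $\{\mathcal I(f)^{-\beta}:f\in\mathcal S\}$ is indecomposable.

The competing model may use any scaling rule $\bar\sigma(\bar{\mathcal I})$, where $\bar\sigma:(0,\infty)\to(0,\infty)$ is continuous and acts on eigenvalues.

**Theorem 3.2.** *Let $r\ge2$ and let (3.1) hold, as it does under Theorem 3.1. Suppose that $K=A\mathcal I^{-\beta}$ with $\beta\in(0,1)$, that $\bar K=\bar A\bar\sigma(\bar{\mathcal I})$, and that Assumption 3 holds. Then:*

*(a) $R=qO$ with $q>0$ and $O$ orthogonal, and $\bar\sigma(x)$ is a constant multiple of $x^{-\beta}$ on the eigenvalues of the matrices $\bar{\mathcal I}(\bar f_t)$.*

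*(b) If $\bar\sigma(x)=x^{-\bar\beta}$, then $\bar\beta=\beta$ and $\bar A=q^{2\beta-2}O'AO$.*

*(c) If $A$ is diagonal with distinct entries and $\bar A$ is diagonal, then $O$ is a signed permutation matrix $P$, so that*

$$f_t=d+qP\bar f_t .$$

Only the first model is required to satisfy Assumption 3. The remaining freedom is unavoidable, because changing the origin, common scale, labels or signs of the factors preserves (2.2) and a diagonal $A$. The normalization $\|A\|=1$ fixes $q$.

Restrictions on $B$ can take the place of Assumption 3. The next result uses the two assumptions of BCD, plus distinct persistences, and holds against nonparametric competitors.

**Corollary 3.3.** *Let $r\ge2$ and let (3.1) hold for two models of the form (2.2), with $\beta\in(0,1)$. Suppose that $A,\bar A,B,\bar B$ are diagonal and that $B$ has distinct entries. Suppose also that, for some $f\in\mathcal S$, no reordering of the factors makes $\mathcal I(f)$ block diagonal. Then $R=qP$ and $\bar\beta=\beta$.*

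For square-root scaling with unrestricted drift we can describe the whole identified set. Let $\mathcal C$ be the cone of matrices $H$ such that $HA$ is symmetric and $H\mathcal I(f)^{-1/2}$ is symmetric positive definite for all $f\in\mathcal S$.

**Theorem 3.4.** *Let $K=A\mathcal I^{-1/2}$ with $A$ diagonal. A matrix $R$ occurs in (3.1) for some equivalent model with $\bar K=\bar A\bar{\mathcal I}^{-1/2}$ and $\bar A$ diagonal if and only if*

$$R=HO,\qquad H\in\mathcal C,\qquad O\text{ orthogonal},\qquad O'H^{-1}AO\text{ diagonal}.$$

*All such $R$ have the form $qP$ if and only if $A$ has distinct entries and $\{A\}\cup\{\mathcal I(f)^{-1/2}:f\in\mathcal S\}$ is indecomposable.*

When the information is constant and $r\ge2$ this criterion fails, because two symmetric matrices, one of them positive definite, can be diagonalized by a common congruence. This is why our hypotheses differ from those of BCD. Their Proposition 2.1 uses the identity $(R'\mathcal IR)^{-\beta}=R^{-\beta}\mathcal I^{-\beta}(R')^{-\beta}$, which is false in general for fractional $\beta$, and we do not rely on it. With an unrestricted drift, nonlinearity is what makes scalar identification possible.

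## 4 Examples and generalizations

### 4.1 Continuous, mixed and count data

Suppose that $y=(u,v)$, where $u$ has a density on an open Euclidean set and $v$ is discrete. Assumption 2 holds if the score is continuously differentiable in $u$ with a Jacobian of rank $r$ almost everywhere, since the score is then locally an open map. The next result checks all the assumptions in two standard cases.

**Proposition 4.1.** *Let $n>r\ge2$ and $\beta\in(0,1)$.*

*(a) Let $y_t=\mu(f_t)+\epsilon_t$, with Gaussian or multivariate Student-$t$ noise and a real-analytic embedding $\mu:\mathbb R^r\to\mathbb R^n$. Assumptions 1 and 2 hold. For each $k\ge2$, Assumption 3 holds for every polynomial embedding of degree at most $k$ whose coefficients lie outside a Lebesgue-null set.*

*(b) Let the $y_{it}$ be conditionally independent Poisson variables with means $\exp(a_i+\lambda_i'f_t)$. Assumptions 1–3 hold for almost every $(\lambda_1,\dots,\lambda_n)$ whose convex hull contains the origin in its interior.*

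Both families are analytic on $\mathbb R^r$, so case (i) of Theorem 3.1 applies against every analytic competitor on $\mathbb R^r$ that satisfies Assumptions 1 and 2.

### 4.2 Binary data

With finitely many outcomes Assumption 2 fails, and so can the conclusion.

**Proposition 4.2.** *There are two equivalent models for one binary series, with analytic links on intervals, that satisfy Assumption 1 and (2.2) with $\beta=\bar\beta=\frac12$, and for which $B=1/50$, $\bar B=0$, and $\phi$ is affine on no interval.*

A cross-section can restore identification. By a *binary panel* we mean a model of the form (2.2) with $n$ conditionally independent binary series whose vector of log-odds $\theta:\mathbb R^r\to\mathbb R^n$ is a proper real-analytic embedding.

**Assumption 4.** For some $\omega\in\{-1,0,1\}^n$, the function $\omega'\theta$ has a non-degenerate critical point $f^*$ at which the gradients of the $\theta_i$ with $\omega_i=0$ span $\mathbb R^r$.

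For $r=1$ it suffices that two log-odds have equal slopes and different curvatures at a point where a third has non-zero slope. Two different outcomes then produce the same update at that point.

**Theorem 4.3.** *Fix $\theta$ satisfying Assumption 4, and fix $A$ and $\beta$. For all $B$ outside a Lebesgue-null set, the following holds. If $\mathcal S$ has non-empty interior, then every equivalent binary panel with at most $r$ factors has $\bar r=r$ and satisfies (3.1).*

The results of Section 3 that start from (3.1) then apply. The interior condition holds on open sets of parameters with $B$ near the identity and $A$ small; see Appendix A.6.

## 5 Maximum likelihood estimation

Let $\mathcal Y=[0,1]^n$ with Lebesgue measure, let $r\ge2$ be known, and put $\mathcal Q=[-1,1]^r$. Fix $\varrho<1$ and arbitrary constants $L,L_0,L_1,\dots$. Let $\mathcal M$ be the class of all $(p,c,B,A,\beta,f_1)$, with dynamics (2.2), such that:

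1. $\|\log p\|_{C^k(\mathcal Y\times\mathcal Q)}\le L_k$ for every $k$, and $\|\rho(f)-\rho(g)\|\ge|f-g|/L$ on $\mathcal Q$;
2. $A$ is diagonal, and $|c|,\|B\|,\|A\|,\|A^{-1}\|\le L$;
3. $f_1\in\mathcal Q$, and each $G(\cdot,y)$ maps $\mathcal Q$ into $\frac12\mathcal Q$ with Lipschitz constant at most $\varrho$.

The bounds $L_k$ may grow arbitrarily fast, so the class is nonparametric. It is compact by the Arzelà–Ascoli theorem, so the likelihood of $y_1,\dots,y_T$ has a maximizer. We mark the maximizer and its filtered factors with hats.

In this section $\mathcal S$ denotes the long-run factor support of the true model, namely the unique non-empty compact set with $\mathcal S=G(\mathcal S,\mathcal Y)$ (Hutchinson, 1981).

**Theorem 5.1.** *Suppose that the true model belongs to $\mathcal M$ and satisfies Assumption 3, that $\beta\in(0,1)$, that $A$ has distinct entries, and that $\partial\nabla/\partial y'$ has rank $r$ everywhere. Then there are random vectors $d_T$, signed permutations $P_T$, and scalars $q_T$ bounded away from zero and infinity, such that for every $\delta>0$*

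$$\Big(\frac1T\sum_{t=1}^T|f_t-d_T-q_TP_T\hat f_t|^2\Big)^{1/2}+|\hat\beta-\beta|+\|\hat B-P_T'BP_T\|+\|\hat A-q_T^{2\beta-2}P_T'AP_T\|=O_p(T^{-1/2+\delta}).$$

Not knowing the density thus costs less than any power of $T$. For a given $\delta$, the proof uses only finitely many of the bounds $L_k$. An example satisfying the hypotheses is given at the end of Appendix A.4.

## 6 Conclusions

A score-driven recursion fixes its own coordinates. Exact linearity in the score removes nonlinear changes of the factors, and fractional scaling of a varying information matrix removes the linear ones, up to a scalar and a rotation that a diagonal $A$ resolves. Neither step needs a parametric density, and for smooth densities both can be carried out at nearly the parametric rate.

Some questions remain. We have not characterized identification for all finite sample spaces, or when the score has a lower-dimensional range. Theorem 5.1 assumes bounded observations and a known number of factors, and gives no limit distribution.

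# Appendix

## A Proofs of the main results

### A.1 Proof of Theorem 3.1

Let $\mathcal D=\{f\in\mathcal U:\rho(f)\in\bar\rho(\bar{\mathcal U})\}$. This set is Borel, because $\bar\rho(\bar{\mathcal U})$ is $\sigma$-compact, and $\phi$ is continuous on it. Both models give the conditional law of $y_t$. Hence almost surely $f_t\in\mathcal D$ and $\bar f_t=\phi(f_t)$.

Let $\Pi(f,\cdot)$ be the law of $G(f,y)$ under $p(\cdot|f)$, and let $\Gamma_f$ be the interior of its support. By Assumption 2, $\Pi(f,\Gamma_f)=1$.

*Step 1: the two scores span the same space.* Let $t\ge2$. Almost surely $\Pi(f_{t-1},\mathcal D)=1$, so $\mathcal D$ is dense in $\Gamma_{f_{t-1}}$, which contains $f_t$. Thus almost every value $f$ of $f_t$ lies in $\mathcal D$ and has a neighbourhood in which $\mathcal D$ is dense.

Fix such an $f$ and a vector $v$. Choose $x_k\in\mathcal D$ with $x_k=f+v/k+o(1/k)$, and put $u_k=\phi(x_k)-\phi(f)$, so that $u_k\to0$. Expanding both sides of $\rho(x_k)=\bar\rho(\phi(x_k))$ gives

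$$D\rho(f)v/k+o(1/k)=D\bar\rho(\phi(f))u_k+o(|u_k|).$$

Since $D\bar\rho$ is injective, $|u_k|=O(1/k)$. Hence $D\rho(f)v$ lies in the range of $D\bar\rho(\phi(f))$. There is therefore an $\bar r\times r$ matrix $J$ with

$$\nabla(f,y)=J'\bar\nabla(\phi(f),y)\quad\text{for almost every }y.$$

Then $\mathcal I=J'\bar{\mathcal I}J$, so $r\le\bar r$. Exchanging the models gives $r=\bar r$, and $J$ is invertible.

*Step 2: $\phi$ is locally affine.* For almost every value $f$ of $f_t$ and almost every $y$,

$$\phi(G(f,y))=\bar G(\phi(f),y)=\ell_f(G(f,y)),$$

where

$$\ell_f(z)=\bar b(\phi(f))+\bar K(\phi(f))(J')^{-1}K(f)^{-1}(z-b(f))\tag{A.1}$$

is affine and invertible. So $\rho=\bar\rho\circ\ell_f$ on a dense subset of $\Gamma_f$. The open sets $\Gamma_f$ and $\ell_f(\Gamma_f)$ lie in the closures of $\mathcal U$ and $\bar{\mathcal U}$, and hence, by convexity, in $\mathcal U$ and $\bar{\mathcal U}$. By continuity,

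$$\Gamma_f\subseteq\mathcal D\quad\text{and}\quad\phi=\ell_f\text{ on }\Gamma_f.\tag{A.2}$$

Call $f\in\mathcal S$ *good* if (A.2) holds for some invertible affine map $\ell_f$, which is then unique. Almost surely $f_t$ is good and $f_{t+1}\in\Gamma_{f_t}$. This proves the local statement.

*Step 3: a single affine map suffices.* In case (i), fix a good $f$. For almost every $y$, the identity $p(y|z)=\bar p(y|\ell_f(z))$ holds on a countable dense subset of $\Gamma_f$. By analyticity it holds on $\mathbb R^r$, so $\phi=\ell_f$ everywhere.

In case (ii), let $\pi$ be the stationary law. Good points are dense in $\mathcal S$, and the open set $W=\bigcup_{f\text{ good}}\Gamma_f$ has $\pi(W)=1$. The kernel $\Pi$ is weakly continuous, because $G(\cdot,y)$ is continuous and $f\mapsto p(\cdot|f)$ is continuous in $L^1$.

Fix any $f^*\in\mathcal S$. If $V\subseteq\Gamma_{f^*}$ is open and non-empty, weak continuity gives $\Pi(f,V)>0$ for all $f$ near $f^*$. Stationarity then gives $\pi(\Gamma_{f^*})>0$. So $\Gamma_{f^*}$ meets $W$, and contains a ball $V$ on which $\phi$ is affine. For every good $f$ near $f^*$, the open set $\Gamma_f$ meets $V$, and therefore $\ell_f$ equals that same affine map. Thus $f\mapsto\ell_f$ extends to a locally constant function on $\mathcal S$. It is constant because $\mathcal S$ is connected.

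*Step 4: the parameters.* In both cases $\rho=\bar\rho\circ\ell$ on an open set that almost surely contains every $f_t$, for a single map $\ell(f)=R^{-1}(f-d)$. Differentiation gives $\bar\nabla_t=R'\nabla_t$. Hence

$$b(f_t)+K(f_t)\nabla_t=d+R\bar b(\bar f_t)+R\bar K(\bar f_t)R'\nabla_t .$$

Given $\mathcal F_{t-1}$, the score has mean zero and non-singular covariance. The remaining identities in (3.1) follow. ∎

### A.2 Proofs of Theorem 3.2 and Corollary 3.3

We first justify the description of indecomposability. The changes $S\mapsto CSC'$ and $H\mapsto CHC^{-1}$ preserve symmetry of $HS$, so we may assume that the set contains the identity. Then $HS$ is symmetric for all $S$ exactly when $H$ is symmetric and commutes with all $S$. The eigenspaces of a non-scalar $H$ give a common block structure. Conversely, the projection onto a common block is such an $H$.

*Proof of Theorem 3.2.* By (3.1), $\bar{\mathcal I}=R'\mathcal IR$. Put $H=R\bar A^{-1}R^{-1}A$. The last identity in (3.1) becomes

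$$R\,\bar\sigma(R'\mathcal IR)\,R'=H\,\mathcal I^{-\beta},\tag{A.3}$$

and by continuity this holds at every $f\in\mathcal S$. The left side is symmetric positive definite, so Assumption 3 gives $H=hI$ with $h>0$.

Multiply (A.3) on the left by $\mathcal I$ and use $\mathcal IR=(R')^{-1}\bar{\mathcal I}$. We obtain the first of the two identities

$$h\,\mathcal I^{1-\beta}=(R')^{-1}\,\bar{\mathcal I}\bar\sigma(\bar{\mathcal I})\,R',\qquad \mathcal I\,RR'=(R')^{-1}\,\bar{\mathcal I}\,R'.\tag{A.4}$$

The right sides commute. So $\mathcal I^{1-\beta}$ commutes with $\mathcal IRR'$, and hence with $RR'$. Since $\beta\ne1$, the matrices $\mathcal I$ and $\mathcal I^{-\beta}$ are polynomials in $\mathcal I^{1-\beta}$, and they too commute with $RR'$. Therefore $RR'\mathcal I^{-\beta}$ is symmetric on $\mathcal S$. Assumption 3 gives $RR'=q^2I$, that is, $R=qO$.

Equation (A.3) now reads $q^2\bar\sigma(q^2\mathcal I)=h\mathcal I^{-\beta}$, which proves (a). Moreover $\bar A=h^{-1}O'AO$. By Assumption 3 and $r\ge2$, some $\mathcal I(f)$ has two distinct eigenvalues. For $\bar\sigma(x)=x^{-\bar\beta}$ this forces $\bar\beta=\beta$ and $h=q^{2-2\beta}$, proving (b). In (c), the columns of $O$ are unit eigenvectors of a diagonal matrix with distinct entries, so they are signed coordinate vectors. ∎

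*Proof of Corollary 3.3.* The set $\mathcal S$ affinely spans $\mathbb R^r$, since the update has non-singular conditional covariance. Hence (3.1) gives $\bar B=R^{-1}BR$, and $R$ is a diagonal matrix times a permutation. So $H$ and $RR'$ are diagonal.

At the given $f$, neither $\mathcal I$ nor $\mathcal I^{-\beta}$ is block diagonal under any reordering, since each is a polynomial in the other. A diagonal matrix commuting with either is therefore scalar. Apply this first to $H$, using (A.3), and then to $RR'$, using (A.4). This gives $R=qP$. As $\mathcal I(f)$ is not scalar, $\bar\beta=\beta$ follows as before. ∎

### A.3 Proof of Theorem 3.4

The matrix $R(R'\mathcal IR)^{-1/2}R'$ solves $X\mathcal IX=RR'$. It is the only symmetric positive definite solution, since any such solution satisfies $(\mathcal I^{1/2}X\mathcal I^{1/2})^2=\mathcal I^{1/2}RR'\mathcal I^{1/2}$.

For symmetric $X=H\mathcal I^{-1/2}$ we have $X\mathcal IX=HH'$. So (A.3) holds on $\mathcal S$ if and only if $H\mathcal I^{-1/2}$ is symmetric positive definite there and $RR'=HH'$. The last condition means $R=HO$ with $O$ orthogonal. The definition of $H$ then gives $\bar A=O'H^{-1}AO$. If this is diagonal, then $H^{-1}A$ is symmetric, and so is $HA=H(H^{-1}A)H'$. This proves necessity.

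Conversely, given such $H$ and $O$, define $\bar p(y|\bar f)=p(y|R\bar f)$, $\bar b(\bar f)=R^{-1}b(R\bar f)$ and $\bar A=O'H^{-1}AO$. Then (A.3) holds on $\mathcal S$, so $\bar f_t=R^{-1}f_t$ follows the barred recursion. The two models are equivalent.

If the stated criterion holds, then $\mathcal C$ contains only scalars and $O$ is a signed permutation. If $A$ has a repeated entry, take $H=I$ and a rotation inside that eigenspace. If the set is decomposable through a congruence $C$, then $H=C^{-1}\operatorname{diag}(I,2I)C$ lies in $\mathcal C$, and the symmetric matrix $H^{-1}A$ can be diagonalized by some $O$. Since $H$ has eigenvalues $1$ and $2$, $HO$ is not a multiple of an orthogonal matrix. ∎

### A.4 Proof of Proposition 4.1

In both parts, $\rho$ is the composition of an embedding of $\mathbb R^r$ with a standard regular family, so Assumption 1 holds. Once Assumption 2 is known, $\mathcal S$ has non-empty interior. As $\mathcal I^{-\beta}$ is analytic, it then suffices to check Assumption 3 with $\mathbb R^r$ in place of $\mathcal S$.

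(a) A linear change of $y$ makes the noise spherical. The score is analytic in $y$, and its Jacobian has rank $r$ at $y=\mu(f)$, hence almost everywhere. This gives Assumption 2. Also, $\mathcal I$ is a constant multiple of $D\mu'D\mu$.

Let $u_1,u_2$ be the first two coordinate vectors. Let $E$ be diagonal with distinct positive entries and $E_{22}=1$. Let $F$ have ones on and above the diagonal and zeros below. Since $(E-I)u_2=(F-I)u_1=0$, there is a quadratic map $\mu_0:\mathbb R^r\to\mathbb R^r$ with Jacobians $I,E,F$ at $0,u_1,u_2$.

For $\mu=(\mu_0,0)$, the information matrices at these points are proportional to $I$, $E^2$ and $F'F$. Their powers $-\beta$ form an indecomposable set. Indeed, the first makes $H$ symmetric, the second makes it diagonal, and the third makes it scalar, because $F'F$ has no zero entry.

The coefficients for which $D\mu$ has full rank at the three points form a connected open set, since rank deficiency has codimension $n-r+1\ge2$. On this set, indecomposability of the triple means that a linear system with analytic coefficients has rank $r^2-1$, the largest possible value. This holds at one point, and hence almost everywhere.

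(b) Outside a null set, any $r$ of the $\lambda_i$ are linearly independent, and the coordinates of any other $\lambda_i$ in that basis are rationally independent together with $1$. By Carathéodory's theorem we may relabel so that $\lambda_{r+1}=-\sum_{j\le r}\alpha_j\lambda_j$ with all $\alpha_j>0$. By Kronecker's theorem, $\{m-k\alpha:m\in\mathbb N^r,\,k\in\mathbb N\}$ is dense in $\mathbb R^r$. The score is $\sum_iy_i\lambda_i$ minus its mean, so its support is $\mathbb R^r$.

Suppose that $H\mathcal I^{-\beta}$, or equivalently $\mathcal I^\beta H$, is symmetric everywhere. Here $\mathcal I(f)=\sum_ie^{a_i+\lambda_i'f}\lambda_i\lambda_i'$. Let $\lambda_i$ be a vertex of the convex hull, and let $f\to\infty$ in a direction that exposes it. After rescaling, $\mathcal I^\beta$ tends to $\lambda_i\lambda_i'$. So $\lambda_i\lambda_i'H$ is symmetric, and $\lambda_i$ is an eigenvector of $H'$. There are at least $r+1$ vertices, any $r$ of them independent. Hence $H$ is scalar. ∎

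For an example in Section 5, take $n=2r$ and $p(y|f)\propto\exp\{\eta\,\mu(f)'y\}$, with $\mu(f)=(\mu_0(f),\eta f)$. As $\eta\to0$, $12\eta^{-2}\mathcal I$ tends to $D\mu_0'D\mu_0$. Indecomposability is an open condition, so Assumption 3 holds for small $\eta>0$, again by analyticity. The matrix $\partial\nabla/\partial y'=\eta D\mu'$ has rank $r$. The other hypotheses hold for small $c,B,A$, with distinct entries in $A$, and for large bounds $L,L_k$.

### A.5 Proof of Proposition 4.2

For $\alpha\in(\pi/8,3\pi/8)$, let the success probability be $\cos^2\alpha$ and let $f=10\sin4\alpha\in(-10,10)$. The probability is an increasing analytic function of $f$ with non-zero derivative.

The scaled score $s=\mathcal I^{-1/2}\nabla$ equals $\tan\alpha$ if $y=1$ and $\tan(\alpha-\pi/2)$ if $y=0$. In both cases $f=10\sin(4\arctan s)$. The recursion $f_{t+1}=f_t/50+s_t$, which stays in $(-10,10)$, can therefore be written as

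$$f_{t+1}=\Psi(s_t),\qquad\Psi(s)=s+\tfrac15\sin(4\arctan s).$$

The map $\Psi$ is analytic and non-affine, and $\Psi'\ge\frac15$. Put $\bar f=\Psi^{-1}(f)$. An increasing change of coordinate leaves the scaled score unchanged, so $\bar f_{t+1}=\bar s_t$. ∎

### A.6 Proof of Theorem 4.3

The set $\mathcal D=\theta^{-1}(\bar\theta(\mathbb R^{\bar r}))$ is closed and contains $\mathcal S$. The image of $\bar\theta$ is locally the zero set of an analytic map, so by the identity theorem the interior of $\mathcal D$ is closed. It is non-empty, and hence $\mathcal D=\mathbb R^r$.

Thus $\theta=\bar\theta\circ\phi$ with $\phi$ analytic. The Jacobian $D\phi$ is injective, so $\bar r=r$, and $\nabla=D\phi'\bar\nabla$. Define $\ell_f$ by (A.1) with $J=D\phi(f)$; it is analytic in $f$. For every $y$, the identity

$$\phi(G(f,y))=\ell_f(G(f,y))\tag{A.5}$$

holds on $\mathcal S$, and hence everywhere.

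Consider the pairs of outcomes with $y-\tilde y=\omega$. For them,

$$G(f,y)-G(f,\tilde y)=K(f)\,\partial(\omega'\theta)/\partial f .$$

At $f^*$ the two updates thus have a common value $z$. Their Jacobians $J_y,J_{\tilde y}$ differ by the invertible matrix $C=K(f^*)D^2(\omega'\theta)(f^*)$. As the coordinates with $\omega_i=0$ vary, these points $z$ affinely span $\mathbb R^r$.

Each Jacobian is $B$ plus a matrix that does not depend on $B$ or $c$. Exclude the $B$ for which some Jacobian is singular. Exclude also those for which, for some pair, a non-empty product of eigenvalues of

$$X=J_{\tilde y}^{-1}J_y=I+J_{\tilde y}^{-1}C,$$

with repetitions allowed, equals one. The map $B\mapsto X$ is a diffeomorphism onto an open set, and the excluded $X$ form a countable union of proper algebraic sets. So the excluded $B$ form a null set. For the others, no non-zero homogeneous polynomial of positive degree is invariant under $X$. This is Poincaré's non-resonance criterion: the eigenvalues of $X$ acting on such polynomials are the products above.

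Suppose that $\ell_f$ is not constant in $f$. Let $Z(\xi;z)$ be the lowest-order term in $\xi$ of $\ell_{f^*+\xi}(z)-\ell_{f^*}(z)$. It is homogeneous of some degree $k\ge1$ in $\xi$ and affine in $z$. Apply (A.5) to $y$ and to $\tilde y$. At their common value $z$,

$$(\phi-\ell_{f^*})(z+\zeta)=Z(J_y^{-1}\zeta;z)+O(|\zeta|^{k+1})=Z(J_{\tilde y}^{-1}\zeta;z)+O(|\zeta|^{k+1}).$$

Hence $Z(\cdot;z)$ is invariant under $X$, and so vanishes. The points $z$ affinely span $\mathbb R^r$, so $Z=0$, a contradiction.

Therefore $\ell_f$ is a constant map $\ell$. By (A.5), $\phi=\ell$ on the image of $G(\cdot,y)$, which contains an open set, and hence everywhere. Step 4 of Appendix A.1 gives (3.1). ∎

To see that the interior condition can hold, take $c=0$, $B=(1-\eta)I$, $A=\eta A_0$ and $|f_1|\le1$. Then $G(f,y)=f+\eta v_y(f)$, where $v_y(f)=-f+A_0\mathcal I^{-\beta}\nabla$. For small $A_0$ and $\eta\in(0,1)$, these maps are contractions of the unit ball.

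The vectors $v_y(0)$ have mean zero and non-singular covariance. So there are $\kappa,\tau>0$ such that, for every $z$, some $y$ satisfies $z'v_y(f)\ge\kappa|z|$ on $|f|\le2\tau$. For small $\eta$ and $|z|\le\tau$, the solution of $G(f,y)=z$ then satisfies

$$|f|^2\le|z|^2-2\eta\kappa|z|+O(\eta^2)<\tau^2 .$$

Each such $z$ is thus reached from the ball $|f|\le\tau$ by arbitrarily long sequences of outcomes. By contraction, $z\in\mathcal S$. The inequalities are strict, so they persist for nearby parameters.

### A.7 Proof of Theorem 5.1

Constants depend only on $\mathcal M$ and the true model. For bounded quantities, write $u\preceq v$ if for every $\delta\in(0,1)$ there is a constant $C_\delta$ with $u\le C_\delta v^{1-\delta}$. This relation is transitive. We use two standard facts about smooth functions on a fixed convex body in $\mathbb R^j$.

- If all derivatives of $g$ are bounded by constants, then $\|g\|_{C^1}\preceq\|g\|_{L^2}$. This is the Gagliardo–Nirenberg inequality (Nirenberg, 1959).
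- A bounded set in $C^k$ has a $C^1$-net of mesh $\epsilon$ with log-cardinality $O(\epsilon^{-j/(k-1)})$ (Kolmogorov and Tikhomirov, 1959).

Uniformly over $\mathcal M$, densities are bounded above and below, $\mathcal I$ has eigenvalues in a compact subset of $(0,\infty)$, and all derivatives of $G$ are bounded. For a finite sequence $w$ of observations, let $G(x,w)$ be the state reached from $x$.

Let $y^0$ be the centre of $\mathcal Y$. By the rank condition and compactness, there is $\tau>0$ such that each $G(f,\mathcal Y)$ contains the ball of radius $2\tau$ around $G(f,y^0)$. Since $G$ is a contraction in $f$,

$$|f-g|\le\tau\ \Longrightarrow\ G(f,\mathcal Y)\cap G(g,\mathcal Y)\text{ contains a ball of radius }\tau.\tag{A.6}$$

Choose $N\ge1$ with $\varrho^N\operatorname{diam}\mathcal Q\le\tau$, and put $m=N+3$. For a barred model in $\mathcal M$, let $e(x,\bar x)$ be the $L^2$ distance between the square roots of the joint densities of $m$ observations, with the two models started at $x$ and $\bar x$.

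*Step 1: a stability inequality.* Fix a barred model and a reference pair $(x^*,\bar x^*)$, and put $e^*=e(x^*,\bar x^*)$. We claim that there is an affine map $\ell$, with $\ell$ and $\ell^{-1}$ having bounded coefficients, such that

$$|\bar G(\bar x,v)-\ell(G(x,v))|\preceq e(x,\bar x)+e^*\tag{A.7}$$

for all $x,\bar x\in\mathcal Q$ and all $v$ of length $N+1$ or $N+2$.

Write $e=e(x,\bar x)$. Marginalization does not increase Hellinger distance. So the log-likelihood ratio of the first $j\le m$ observations is $O(e)$ in $L^2$. Taking differences in $j$ and interpolating, for sequences $w$ of any fixed length below $m$ we get

$$\big\|\log p(y|G(x,w))-\log\bar p(y|\bar G(\bar x,w))\big\|_{C^1}\preceq e,\tag{A.8}$$

where the norm is taken in $(w,y)$. Together with the lower Lipschitz bound on $\bar\rho$, this gives, for any two starting pairs and sequences of length below $m$,

$$G(x_1,w_1)=G(x_2,w_2)\ \Longrightarrow\ |\bar G(\bar x_1,w_1)-\bar G(\bar x_2,w_2)|\preceq e(x_1,\bar x_1)+e(x_2,\bar x_2).\tag{A.9}$$

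Let $w$ have length $N$ or $N+1$, and put $f=G(x,w)$ and $\bar f=\bar G(\bar x,w)$. Differentiate the function in (A.8) in the last observation of $w$. The corresponding Jacobian of $f$ has a bounded right inverse, by the rank condition. Hence there is a bounded matrix $M$ with

$$\sup_y|\nabla(f,y)-M\bar\nabla(\bar f,y)|\preceq e .$$

Since $\mathcal I$ is bounded below, $M^{-1}$ is bounded once $e$ is below a fixed constant. Formula (A.1), with $M$ for $J'$ and $\bar f$ for $\phi(f)$, then defines an affine map $\ell_{x,\bar x,w}$ with bounded coefficients and bounded inverse, for which

$$\sup_y|\bar G(\bar f,y)-\ell_{x,\bar x,w}(G(f,y))|\preceq e.\tag{A.10}$$

If $e$ exceeds that constant, the identity map satisfies (A.10).

Now take two such triples whose true states $f$ are within $\tau$ of each other. By (A.6), (A.9) and (A.10), their affine maps are close on a ball of radius $\tau$. So their coefficients differ by an amount $\preceq e(x_1,\bar x_1)+e(x_2,\bar x_2)$.

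Because $G(x,\cdot)$ is Lipschitz, a bounded number of such comparisons along a segment links $w$ to the constant sequence $(y^0,\dots,y^0)$ of the same length. By the choice of $N$, one more comparison links this to $(x^*,\bar x^*,w^0)$, where $w^0$ is the constant sequence of length $N$. Thus (A.7) holds with $\ell=\ell_{x^*,\bar x^*,w^0}$.

*Step 2: the likelihood bound.* We use the affinity and union bound argument of Barron and Cover (1991). Fix $\delta>0$. Choose a $1/T$-net of $\mathcal M$, in the $C^1$ norm for $\log p$ and the Euclidean norm for the other parameters, with log-cardinality $O(T^\delta)$. By contraction, two models within $1/T$ have filtered states within $C/T$, for all data and all $t$. Their log-likelihoods differ by at most $C$, and their distances $e(f_t,\bar f_t)$ by at most $C/T$.

For a model in the net, let $\Lambda_t$ be its conditional likelihood ratio for the block $y_t,\dots,y_{t+m-1}$. Then

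$$\mathbb E[\Lambda_t^{1/2}\mid\mathcal F_{t-1}]=1-\tfrac12e(f_t,\bar f_t)^2\le\exp\{-\tfrac12e(f_t,\bar f_t)^2\}.$$

Sum over the complete blocks with $t$ in one residue class modulo $m$. The exponential of $\frac12\sum_t\{\log\Lambda_t+e(f_t,\bar f_t)^2\}$ has expectation at most one. So, with probability at least $1-1/T$, all these sums are at most $CT^\delta$, over the whole net and all residue classes.

For the net point closest to the maximizer, $\sum_t\log\Lambda_t\ge-C$ in each class, because incomplete blocks contribute bounded terms. Writing $e_t=e(f_t,\hat f_t)$, we conclude that

$$\varepsilon^2:=\frac1T+\frac1T\sum_{t=1}^Te_t^2=O_p(T^{-1+\delta})\quad\text{for every }\delta>0.\tag{A.11}$$

Apply Step 1 to the estimated model. As reference pair take $(f_t,\hat f_t)$ at a time that minimizes $e_t$, so that $e^*\le\varepsilon$. Write $\ell(f)=R^{-1}(f-d_T)$. By (A.7) and Jensen's inequality,

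$$\Big(\frac1T\sum_{t=1}^T|f_t-d_T-R\hat f_t|^2\Big)^{1/2}\preceq\varepsilon.\tag{A.12}$$

*Step 3: approximate versions of (3.1).* The points $G(x,v)$, with $x\in\mathcal S$ and $v$ interior to $\mathcal Y^{N+1}$, are dense in $\mathcal S$. Indecomposability is a linear condition, so we can fix finitely many such points $z_i=G(x_i,v_i)$ for which the matrices $\mathcal I_i^{-\beta}$, with $\mathcal I_i=\mathcal I(z_i)$, are indecomposable. By the rank condition, there are a ball $V_i$ centred at $z_i$ and a neighbourhood $E_i$ of $x_i$ such that $V_i\subseteq G(x,\mathcal Y^{N+1})$ for all $x\in E_i$.

Since $x_i\in\mathcal S$, contraction gives an open set of sequences of a fixed length that send all of $\mathcal Q$ into $E_i$. Its conditional probability is bounded below at every date. So, with probability tending to one, $f_t$ visits each $E_i$ at least a fixed fraction of the time. One of these visits has $e_t\le C\varepsilon$.

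Write $\approx$ when the difference is $\preceq\varepsilon$. Apply (A.7) and (A.8) at that visit. For small $\varepsilon$ we have $\ell(V_i)\subseteq\mathcal Q$, since estimated updates lie in $\frac12\mathcal Q$. Uniformly in $z\in V_i$ and $y\in\mathcal Y$,

$$\log\hat p(y|\ell(z))\approx\log p(y|z),\qquad\hat G(\ell(z),y)\approx\ell(G(z,y)).$$

By interpolation the first relation can be differentiated in $z$. This gives $\hat\nabla\approx R'\nabla$, and hence $\hat{\mathcal I}\approx R'\mathcal IR$. Integrate the second relation against $p(\cdot|z)$ and against $\nabla'p(\cdot|z)$. We obtain $\hat b(\ell(z))\approx\ell(b(z))$ and $R\hat K(\ell(z))R'\approx K(z)$ on $V_i$. Therefore, with $H=R\hat A^{-1}R^{-1}A$,

$$\hat B\approx R^{-1}BR,\qquad R(R'\mathcal I_iR)^{-\hat\beta}R'\approx H\mathcal I_i^{-\beta}.\tag{A.13}$$

*Step 4: reduction to a scalar.* The fixed linear map $X\mapsto(X\mathcal I_i^{-\beta}-\mathcal I_i^{-\beta}X')_i$ has the scalar matrices as its kernel. Its norm at $X$ therefore controls the distance from $X$ to the scalars. By (A.13), $H\approx hI$. Here $|h|$ is bounded away from zero for small $\varepsilon$, because $H^{-1}$ is bounded.

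The computation (A.4) shows that the commutator of $\mathcal I_i^{1-\beta}$ and $RR'$ is $\preceq\varepsilon$. The same holds for $\mathcal I_i^{-\beta}$, which is a fixed polynomial in $\mathcal I_i^{1-\beta}$. Hence $RR'\approx q_T^2I$, with $q_T$ bounded away from zero and infinity. The polar decomposition gives $R\approx q_TO$ with $O$ orthogonal.

Now (A.13) gives $q_T^{2-2\hat\beta}\mathcal I_i^{-\hat\beta}\approx h\mathcal I_i^{-\beta}$. Some $\mathcal I_i$ has two distinct eigenvalues, so $\hat\beta\approx\beta$ and $h\approx q_T^{2-2\beta}$. Finally, $H\approx hI$ gives $AO\approx hO\hat A$. Since $\hat A$ is diagonal and $A$ has distinct diagonal entries, $O\approx P_T$ for a signed permutation $P_T$. It follows that $\hat A\approx q_T^{2\beta-2}P_T'AP_T$. Substituting $R\approx q_TP_T$ in (A.12) and (A.13), and using (A.11), completes the proof. ∎
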